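# Nash Equilibria With Discounted Temporal Goals: Undecidable Exactly, Decidable in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy Logic with discounting was introduced to reason about solution concepts, such as Nash equilibrium, when agents care how soon their goals are met. We determine what can be decided about pure Nash equilibria of deterministic concurrent games with discounted LTL goals and perfect recall. For every strictly decreasing discounting function, equilibrium existence is undecidable, already for two agents who move in turns and have fixed goals. When the functions are effectively given, no sentence of the logic expresses it.

In contrast, for all effectively given functions, including any mixture of rational exponential and hyperbolic ones, it is decidable whether a game has an ε-equilibrium *for every* ε > 0. This also decides exact existence when every "until" in the goals is discounted. With the discount factors 1/2 and 1/4 and an unbounded number of agents, the existence of ε-equilibria for every ε > 0 is TOWER-complete.

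## 1 Introduction

This paper asks whether one can verify that a multi-agent system has a stable behavior when its agents discount the future. For Boolean goals the answer is well understood. Strategy Logic (SL) expresses Nash equilibrium and has a decidable model-checking problem [Mogavero et al., 2014], and equilibrium existence for goals in Linear Temporal Logic (LTL) is 2EXPTIME-complete [Gutierrez et al., 2015].

Boolean goals ignore how long an agent has to wait. Consider clients who compete for a server, each with the goal $\mathbf G(\mathit{req}\to\mathbf F_d\,\mathit{grant})$ of discounted LTL [Almagor et al., 2014]. Here $d$ is a decreasing function, and a client whose longest wait is $n$ receives $d(n)$. A schedule is stable if no client can shorten her longest wait by acting differently. Checking stability therefore means comparing waiting times on two different plays, with no bound on either known in advance.

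Mittelmann, Murano and Perrussel [2023] introduced Strategy Logic with discounting, $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$, with the verification of such equilibria as a main motivation. They proposed a formula for Nash equilibrium and studied the comparison of a formula's value with a given threshold. We show that comparing two values with each other is a problem of a different nature.

**Contribution.** We consider finite deterministic games and pure perfect-recall strategies.

1. *Exact equilibria are undecidable* (Theorem 1). This holds for every strictly decreasing discounting function, with two agents, turn-based play and fixed goals. If $\mathcal D$ is effectively given and contains such a function, no sentence of $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$ expresses equilibrium existence (Corollary 3).

2. *Limit equilibria are decidable.* For effectively given discounting functions, one can decide whether a game has an ε-equilibrium for every ε > 0, and then synthesize finite-memory ones (Corollary 1). The algorithm needs no precision parameter and no promise on the input. It follows from a general theorem on non-strict linear constraints between the values of several formulas (Theorem 2). When every "until" in the goals is discounted, it decides exact existence (Corollary 2).

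3. *Limit equilibria are TOWER-complete* (Theorem 3). The upper bound covers rational exponential and hyperbolic discounting. The lower bound needs only the factors 1/2 and 1/4, with the number of agents part of the input.

**Outline.** Section 2 reviews related work and Section 3 recalls the logic. Section 4 defines the equilibrium problems and proves undecidability. Section 5 gives the algorithm, Section 6 establishes its complexity, and Section 7 concludes.

## 2 Related Work

Equilibrium problems remain decidable for LTL with propositional quality operators [Almagor et al., 2018], and they are expressible in the corresponding Strategy Logic [Bouyer et al., 2019]. There a formula takes finitely many values on a given structure. Pure equilibria are also decidable for reachability costs [Klimoš et al., 2012] and for mean payoff [Ummels and Wojtczak, 2011]. Their constrained existence is undecidable in energy games, and in discounted-sum games it is at least as hard as the target discounted-sum problem [Brice et al., 2023]. For stochastic stopping games, Brice et al. [2026] avoid undecidability by solving a promise problem with a given error term. We know of no earlier result that settles exact or limit equilibria for discounted LTL goals.

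Almagor et al. [2014] solved threshold model checking for discounted LTL. They also showed that adding an average operator makes it undecidable, because the lengths of intervals can then be compared. In our reduction, an agent's incentives perform this comparison and no operator is added. Simulating counters with intervals of one unknown length is familiar from parametric LTL [Alur et al., 2001]. Nakagawa and Hasuo [2015] observed that optimal plays need not exist, and computed near-optimal ones for a given margin.

Our test for a single vector of values (Section 5.2) combines the threshold unfolding of Almagor et al. [2014] with the alternating-color technique of Kupferman et al. [2009]. Fijalkow et al. [2018] studied related boundedness questions for SL. Our lower bound uses nested counters in the style of Stockmeyer [1974]. It also borrows two devices from Bouyer et al. [2015]: deviations whose author cannot be identified, and a matching-pennies gadget that removes unwanted equilibria. The main new ingredients are the induction that reduces infinitely many value vectors to finitely many tests (Section 5.3), and a goal that aligns two distant positions by means of two discount factors (Section 6.2).

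## 3 Discounted Strategy Logic

A *discounting function* is a non-increasing map $d:\mathbb N\to[0,1]$ with limit $0$. A set $\mathcal D$ of such functions is *effective* if each member is rational-valued and has a finite description from which one can compute $d(i)$ and tell whether $d$ ever vanishes. Examples are the exponential functions $\lambda^i$ with rational $\lambda\in(0,1)$, the hyperbolic function $1/(i+1)$, and deadlines.

**Definition 1.** The formulas of $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists s\,\varphi\mid(a,s)\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf U_d\,\varphi,$$
where $p\in\mathrm{AP}$ is a proposition, $s$ is a strategy variable, $a$ belongs to a finite set $\mathrm{Ag}$ of agents, and $d\in\mathcal D$.

We use the usual abbreviations, including $\mathbf F_d\varphi=\top\,\mathbf U_d\,\varphi$. A *goal* is a formula without quantifiers or bindings, that is, a discounted LTL formula. A *sentence* has no free variable or agent. The *depth* of a formula is its maximal nesting of discounted operators.

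**Definition 2.** A *concurrent game structure* (CGS) $\mathcal G=(\mathrm{Ac},V,v_\iota,\tau,\ell)$ consists of finite sets of actions and positions, an initial position, a transition function $\tau:V\times\mathrm{Ac}^{\mathrm{Ag}}\to V$, and a labeling $\ell:V\to2^{\mathrm{AP}}$.

An agent *controls* a position if the successor depends only on her action. The CGS is *turn-based* if every position is controlled by some agent. *Plays* and *histories* are the infinite and finite paths from $v_\iota$. A *strategy* maps histories to actions, so it observes positions but not actions.

An *assignment* $\chi$ maps agents and variables to strategies. From a history $h$, it determines a sequence $h=h_0,h_1,h_2,\dots$ of histories, each extending the previous one by one step.

**Definition 3.** The value $[\![p]\!](\chi,h)$ is $1$ if $p$ labels the last position of $h$, and $0$ otherwise. Negation is $x\mapsto1-x$, disjunction is the maximum, and
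$$
\begin{aligned}
[\![\exists s\,\varphi]\!](\chi,h)&=\sup_\sigma\,[\![\varphi]\!](\chi[s\mapsto\sigma],h),\\
[\![(a,s)\varphi]\!](\chi,h)&=[\![\varphi]\!](\chi[a\mapsto\chi(s)],h),\\
[\![\mathbf X\varphi]\!](\chi,h)&=[\![\varphi]\!](\chi,h_1),\\
[\![\varphi_1\mathbf U_d\varphi_2]\!](\chi,h)&=\sup_{i\ge0}\,\min\Big(d(i)[\![\varphi_2]\!](\chi,h_i),\ \min_{j<i}d(j)[\![\varphi_1]\!](\chi,h_j)\Big).
\end{aligned}
$$
The clause for $\mathbf U$ is the last one with $d$ replaced by the constant $1$.

Two conventions differ from the presentation of Mittelmann et al. [2023]. We evaluate formulas at histories, following Bouyer et al. [2019], so that nested temporal operators refer to the same play. We also interpret $\exists s$ by a supremum, since a maximum need not exist.

## 4 Equilibria in Games With Discounted Goals

### 4.1 Exact and Limit Equilibria

A *game* is a CGS together with a goal $\psi_a$ for each agent $a$. Given a strategy profile $\boldsymbol\sigma$, let $u_a(\boldsymbol\sigma)$ and $b_a(\boldsymbol\sigma)$ be the values of $\psi_a$ and of $\exists s\,(a,s)\psi_a$ at $v_\iota$ when the agents are assigned $\boldsymbol\sigma$. They are the payoff of $a$ and the supremum of what she can obtain by deviating.

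**Definition 4.** The *regret* of $\boldsymbol\sigma$ is $\max_a\big(b_a(\boldsymbol\sigma)-u_a(\boldsymbol\sigma)\big)$. The profile is a *Nash equilibrium* if its regret is $0$, and an *ε-equilibrium* if its regret is at most ε. A *limit equilibrium* is a sequence of profiles whose regrets tend to $0$.

Thus a game has a limit equilibrium if and only if it has an ε-equilibrium for every ε > 0.

**Example 1.** The Boolean way of expressing equilibrium fails under discounting, because $x\to y$ has value $\max(1-x,y)$ and does not test whether $x\le y$. Let a single agent choose between reaching $p$ at time 1 and reaching it at time 2. Let her goal be $\psi=\mathbf F_d\,p$ with $d(i)=2^{-i}$. Only the first choice is an equilibrium. Yet the formula $(\forall s\,(a,s)\psi)\to\psi$ of Mittelmann et al. [2023] has value $3/4$ for both choices, and the variant $\forall s\,\big(((a,s)\psi)\to\psi\big)$ has value $1/2$ for both.

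### 4.2 Exact Equilibria Are Undecidable

**Theorem 1.** *Let $d$ be any strictly decreasing discounting function. There are two fixed goals of depth one, using only $d$, such that it is undecidable whether a given two-agent turn-based CGS with these goals has a Nash equilibrium.*

We reduce from the halting problem for deterministic two-counter machines started with both counters at zero [Minsky, 1967]. A transition tests each counter $j\in\{1,2\}$ for zero and adds $\Delta_j\in\{-1,0,1\}$ to it, never decrementing a zero counter. We assume that the initial state is not the halting state, and we put $\Delta_0=0$.

**Delays.** Consider words labeled with pairs of propositions $\mathit{req}_\alpha,\mathit{grant}_\alpha$. A *delay* is the distance from an occurrence of $\mathit{req}_\alpha$ to the first occurrence of $\mathit{grant}_\alpha$ at or after it. A word is *uniform* if all its delays, over all $\alpha$, are equal.

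**Lemma 1.** *From a two-counter machine $M$ one can compute a regular language $L_M$ over six such pairs with the following properties.*

1. *Every word of $L_M$ contains a request, and all its requests are granted.*
2. *If $L_M$ contains a uniform word, then $M$ halts.*
3. *If $M$ halts with all counter values below $N$, then $L_M$ contains a word whose delays all equal $N$.*

*Proof.* Index the pairs by $(j,e)\in\{0,1,2\}\times\{0,1\}$, and count offsets in a word from $0$. A *row* of parity $e$ for a transition is a nonempty word, together with numbers $c_0=0,c_1,c_2$, such that:

- $c_1$ and $c_2$ pass the tests of the transition;
- for each $j$, the proposition $\mathit{grant}_{j,e}$ occurs exactly once, at offset $c_j$;
- for each $j$, the proposition $\mathit{req}_{j,1-e}$ occurs exactly once, at offset $c_j+\Delta_j$;
- no other proposition occurs.

A *final row* is defined in the same way, without tests or requests. Let $L_M$ consist of the concatenations $R_0\cdots R_l$ of rows of alternating parity in which $R_0$ has $c_1=c_2=0$, the rows $R_0,\dots,R_{l-1}$ follow a path of transitions from the initial state to the halting state, and $R_l$ is final. A finite automaton can check these conditions.

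Use a superscript $i$ for the data of $R_i$. The request with index $j$ in $R_i$ is first granted in $R_{i+1}$, with delay
$$|R_i|+c_j^{i+1}-c_j^i-\Delta_j^i.$$
This gives (1). For $j=0$ the delay is $|R_i|$. A uniform word therefore satisfies $c_j^{i+1}=c_j^i+\Delta^i_j$ throughout and describes a halting run, which gives (2). For (3), write the halting run in rows of length $N$. ∎

In a CGS, we say that an agent *writes a word of a regular language $L$* if she controls a component of the following form. Its positions are the transitions of a complete automaton for $L$, labeled by their letters. She follows a run from the initial state, and she may leave the component exactly when the word written so far belongs to $L$.

*Proof of Theorem 1.* The agents are Prover and Judge. At the initial position Prover chooses between two branches.

- In the first, she waits as long as she likes and may then move to a sink labeled $\mathit{stop}$.
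- In the second, she writes a word of $L_M$. Judge then moves to a sink labeled $\mathit{acc}$ or to a sink labeled $\mathit{rej}$.

The goals do not depend on $M$:
$$\psi_P=\mathbf F\,\mathit{acc}\vee(\mathbf F\,\mathit{stop}\wedge\neg\mathbf F_d\,\mathit{stop}),$$
$$\psi_J=\Big(\mathbf F\,\mathit{acc}\wedge\mathbf G\bigwedge_\alpha(\mathit{req}_\alpha\to\mathbf F_d\,\mathit{grant}_\alpha)\Big)\vee\Big(\mathbf F\,\mathit{rej}\wedge\mathbf F\bigvee_\alpha(\mathit{req}_\alpha\wedge\mathbf F_d\,\mathit{grant}_\alpha)\Big).\tag{1}$$
Suppose that the written word has smallest delay $\mu$ and largest delay $\nu$. Judge obtains $d(\nu)$ by accepting and $d(\mu)$ by rejecting. Since $d$ is strictly decreasing, accepting is optimal exactly when the word is uniform.

If $M$ halts, let Prover write a uniform word and let Judge accept. Prover obtains $1$ and Judge is indifferent, so this is an equilibrium.

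Conversely, against any strategy of Judge, Prover can obtain $1-d(i)$ for arbitrarily large $i$ by waiting. Her payoff in an equilibrium must therefore be $1$. As $d$ never vanishes, the outcome reaches $\mathit{acc}$. Judge has no profitable deviation, so the written word is uniform and $M$ halts. ∎

**Remark 1.** The waiting branch serves only to remove unwanted equilibria. Without it, and with the Boolean goal $\mathbf F\,\mathit{acc}$ for Prover, the same proof shows that it is undecidable whether some equilibrium outcome satisfies $\mathbf F\,\mathit{acc}$.

## 5 Deciding Limit Equilibria

Throughout this section $\mathcal D$ is effective, and distances are taken in the maximum norm. Given a CGS and formulas $\varphi_1,\dots,\varphi_m$, possibly with free agents and variables, let $K\subseteq[0,1]^m$ be the topological closure of the set of *value vectors*
$$\big([\![\varphi_1]\!](\chi,v_\iota),\dots,[\![\varphi_m]\!](\chi,v_\iota)\big),$$
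where $\chi$ ranges over all assignments. A *closed constraint* is a set $Z\subseteq\mathbb R^m$ given by a positive Boolean combination of non-strict linear inequalities with rational coefficients.

**Theorem 2.** *Let $\mathcal D$ be effective. Given a CGS, formulas $\varphi_1,\dots,\varphi_m$ of $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$ and a closed constraint $Z$, it is decidable whether $K\cap Z\neq\emptyset$. If so, one can compute a rational point $\mathbf t\in K\cap Z$ and, for every rational $\varepsilon>0$, an assignment of finite-memory strategies whose value vector is within $\varepsilon$ of $\mathbf t$.*

The proof has three steps. We describe the possible values, show how to test a single vector, and prove that finitely many tests suffice.

### 5.1 Satisfaction Values

Let $\mathcal D_0$ be the finite set of functions that occur in the formulas. The constants $0$ and $1$ are *terms* of rank $0$. If $e$ is a term of rank $r$, $d\in\mathcal D_0$ and $i\in\mathbb N$, then $d(i)\cdot e$ and $1-d(i)\cdot e$ are terms of rank $r+1$. The numbers $i$ used in a term are its *indices*. Let $W_k\subseteq\mathbb Q\cap[0,1]$ be the set of values of terms of rank at most $k$.

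**Lemma 2.**

1. *A term containing a factor $d(i)\le\delta$ has its value within $\delta$ of the value of a term of smaller rank.*
2. *The set $W_k$ is compact and contains every value of every formula of depth at most $k$ over $\mathcal D_0$.*

*Proof.* (1) Replace the subterm $d(i)\cdot e$ by $0$, or the subterm $1-d(i)\cdot e$ by $1$. This changes its value by at most $\delta$, and the enclosing operations are 1-Lipschitz.

(2) We have $W_{k+1}=W_k\cup P\cup(1-P)$, where $P=\bigcup_{d,i}d(i)W_k$. If $W_k$ is compact, then so is $P$: it contains $0$, and all but finitely many of the compact sets $d(i)W_k$ lie in any given neighborhood of $0$. By induction, every $W_k$ is compact.

It follows that $W_k$ is closed under nonempty suprema and infima. It is also closed under $x\mapsto1-x$, and $d(i)W_k\subseteq W_{k+1}$. The claim about formulas follows by structural induction. ∎

### 5.2 Testing One Vector

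A positive threshold lets us unfold $\mathbf U_d$ for finitely many steps, but the threshold $0$ does not. If $d$ never vanishes, then $\mathbf G\mathbf F_d\,p$ is positive exactly when the waits for $p$ are bounded, and this condition is not ω-regular [Almagor et al., 2014, Remark 1]. For this reason we cannot use the reduction of positivity to Boolean SL stated in Appendix B of Mittelmann et al. [2023]. We measure waits against a clock instead.

**Clocks.** A *clock* is a set $C$ of histories. It is *fair* if every play has infinitely many prefixes in $C$. It is *$N$-dense* if, among any $N$ consecutive prefixes of a play, at least one is in $C$. The clock $C_N$ consists of the histories whose length is divisible by $N$.

**From values to Boolean formulas.** For rational $t\in[0,1]$ we define Boolean SL formulas $\langle\varphi>t\rangle$ and $\langle\varphi<t\rangle$. They may use an extra proposition $\mathit{tick}$, which holds at the histories in the clock. Put $\langle\varphi>1\rangle=\langle\varphi<0\rangle=\bot$. All other cases are defined recursively.

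1. $\langle p>t\rangle=p$ and $\langle p<t\rangle=\neg p$.

2. $\langle\neg\varphi>t\rangle=\langle\varphi<1-t\rangle$ and $\langle\neg\varphi<t\rangle=\langle\varphi>1-t\rangle$.

3. The map $\langle\,\cdot>t\rangle$ commutes with $\vee$, $\exists s$, $(a,s)$, $\mathbf X$ and $\mathbf U$. The map $\langle\,\cdot<t\rangle$ commutes with $(a,s)$ and $\mathbf X$, and it replaces $\vee,\exists s,\mathbf U$ by their duals $\wedge,\forall s,\mathbf R$. Here $\alpha\,\mathbf R\,\beta=\neg(\neg\alpha\,\mathbf U\,\neg\beta)$.

4. Let $\varphi=\psi\,\mathbf U_d\,\psi'$. If $t>0$, let $H$ be least with $d(H)<t$. If $t=0$ and $d$ vanishes, let $H$ be least with $d(H)=0$. In both cases $t_i=t/d(i)$ lies in $[0,1]$ for $i<H$. Put
$$\langle\varphi>t\rangle=\bigvee_{i<H}\Big(\mathbf X^i\langle\psi'>t_i\rangle\wedge\bigwedge_{j<i}\mathbf X^j\langle\psi>t_j\rangle\Big)\qquad(t<1),$$
$$\langle\varphi<t\rangle=\bigwedge_{i<H}\Big(\mathbf X^i\langle\psi'<t_i\rangle\vee\bigvee_{j<i}\mathbf X^j\langle\psi<t_j\rangle\Big)\qquad(t>0).$$

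5. Let $\varphi=\psi\,\mathbf U_d\,\psi'$, where $d$ never vanishes. With $\alpha=\langle\psi>0\rangle$, $\beta=\langle\psi'>0\rangle$ and $\gamma=\alpha\wedge\neg\mathit{tick}$, put
$$\langle\varphi>0\rangle=\gamma\,\mathbf U\,\big(\beta\vee(\alpha\wedge\mathbf X(\gamma\,\mathbf U\,\beta))\big).$$
This says that $\beta$ holds at some $h_i$, that $\alpha$ holds at $h_0,\dots,h_{i-1}$, and that at most one of $h_0,\dots,h_{i-1}$ is in the clock.

**Lemma 3.** *Fix a formula $\varphi$ and a rational $t\in[0,1]$.*

*(a) Given $N$, one can compute a rational $\varepsilon>0$ such that, for every $N$-dense clock and at every $(\chi,h)$,*
$$\langle\varphi>t\rangle\Rightarrow[\![\varphi]\!]\ge t+\varepsilon\qquad\text{and}\qquad\langle\varphi<t\rangle\Rightarrow[\![\varphi]\!]\le t-\varepsilon.$$

*(b) For every $\varepsilon>0$ and all sufficiently large $N$, the two converse implications hold at every $(\chi,h)$ under the clock $C_N$.*

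*Proof.* Both parts are by induction on $\varphi$, for all thresholds at once. The cases $\langle\varphi>1\rangle$ and $\langle\varphi<0\rangle$ are vacuous. Each clause invokes only finitely many pairs of a subformula and a threshold.

(a) For atoms, the margins are $1-t$ and $t$ respectively. In the other clauses, let $\varepsilon'$ be the least margin of the invoked pairs. It does not depend on $\chi$ or $h$, so it is preserved by minima and suprema. This settles clauses 2 and 3 with $\varepsilon=\varepsilon'$.

In clause 4, a margin $\varepsilon'$ at $t_i$ becomes, after multiplication by $d(i)$, a margin of at least $d(H-1)\varepsilon'>0$ at $t$. This proves the first implication, and it handles the indices $i<H$ in the second. In the second implication $t>0$, and every index $i\ge H$ contributes at most $d(H)$, which leaves the margin $t-d(H)>0$. If $H=0$, only this last margin is needed.

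In clause 5, density forces the witness to satisfy $i<2N$. The value is then at least $d(2N)\varepsilon'>0$.

(b) If a supremum is at least $t+\varepsilon$, one of its members is at least $t+\varepsilon/2$. If it is at most $t-\varepsilon$, so are all its members. With the induction hypothesis for $\varepsilon/2$, this settles clauses 1–3.

The same argument settles clause 4. Indeed, a member exceeding $t$ has index $i<H$, and division by $d(i)\le1$ does not decrease a margin.

In clause 5, take an index $i$ that contributes at least $\varepsilon/2$. Then $\psi'$ at $h_i$ and $\psi$ at each earlier $h_j$ have value at least $\varepsilon/2$, so the induction hypothesis applies to them. Moreover $d(i)\ge\varepsilon/2$. Once $N$ is so large that $d(N)<\varepsilon/2$, we have $i<N$, and at most one of $h_0,\dots,h_{i-1}$ lies in $C_N$. ∎

**Monadic second-order logic.** Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We use Rabin's theorems in the following form [Rabin, 1969; 1972; see Thomas, 1997]. It is decidable whether a monadic second-order (MSO) formula with free set variables is satisfiable over the tree $V^*$ with its successor relations and prefix order. If it is, then it is satisfied by regular sets, for which deterministic automata can be computed. For a formula of length $L$ with $q$ quantifier alternations, the automata construction does both in time $\exp_{O(q+1)}(L)$.

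Boolean SL with $\mathit{tick}$ translates into MSO in the usual way. The histories form a regular subset of $V^*$, the clock is a set variable, and a strategy is a partition of the histories into $|\mathrm{Ac}|$ sets. A binding substitutes set variables. A node $y$ is one of the histories that an assignment generates from $x$ if it extends $x$ and every step between them follows $\tau$ and the agents' strategies. This condition is first-order.

**Lemma 4.** *Given a rational vector $\mathbf t\in[0,1]^m$, one can decide whether $\mathbf t\in K$. If $\mathbf t\notin K$, one can compute a positive rational lower bound on its distance from $K$.*

*Proof.* Let $\Theta(C)$ be the MSO formula stating that $C$ is a fair clock and that every assignment satisfies
$$\bigvee_{l=1}^m\big(\langle\varphi_l>t_l\rangle\vee\langle\varphi_l<t_l\rangle\big)$$
at $v_\iota$. We claim that $\mathbf t\notin K$ if and only if $\Theta$ is satisfiable.

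If $\mathbf t\notin K$, there is an $\varepsilon>0$ such that every value vector is at distance at least $\varepsilon$ from $\mathbf t$. By Lemma 3(b), $\Theta(C_N)$ holds for large $N$.

Conversely, suppose that $\Theta$ is satisfiable. Compute a regular witness $C$, recognized by a deterministic automaton with state set $Q$, and put $N=|Q||V|+1$. We show that $C$ is $N$-dense. Otherwise $N$ consecutive prefixes of some play avoid $C$. Two of them, say $h$ and $hg$, end in the same position and lead to the same state. Then $hg^\omega$ is a play with no prefix in $C$ from $h$ onward, contradicting fairness.

Lemma 3(a) now provides an $\varepsilon>0$ such that every value vector, and hence every point of $K$, is at distance at least $\varepsilon$ from $\mathbf t$. ∎

### 5.3 Testing All Vectors

Each negative answer of Lemma 4 excludes a whole neighborhood. By Lemma 2, once all vectors up to some rank have been excluded with a common margin, only finitely many vectors of the next rank remain to be examined.

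*Proof of Theorem 2.* Let $S=K\cap Z$. For a rational $\mathbf t\in[0,1]^m$, we can either establish that $\mathbf t\in S$ or compute a positive lower bound on its distance from $S$. (The distance from the empty set is infinite.) If $\mathbf t\notin K$, Lemma 4 gives the bound. If $\mathbf t\notin Z$, every inequality violated by $\mathbf t$ remains violated in a ball of computable radius. This ball misses $Z$, because the Boolean combination is positive. We call this procedure *testing* $\mathbf t$.

Let $Y_r$ be the set of values of $m$-tuples of terms whose ranks sum to at most $r$. If the formulas have depth at most $k$, then Lemma 2(2) gives
$$S\subseteq K\subseteq W_k^m\subseteq Y_{km}.$$
The algorithm runs rounds $r=0,\dots,km$ and stops as soon as a test finds a point of $S$. If round $r$ finishes without finding one, it produces a rational $\delta_r>0$ such that
$$\text{every point of }Y_r\text{ is at distance at least }\delta_r\text{ from }S.\tag{2}$$

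*Round $0$.* Test all points of $Y_0=\{0,1\}^m$, and let $\delta_0$ be the least bound obtained.

*Round $r+1$.* Compute the least $H$ such that $d(H)\le\delta_r/2$ for all $d\in\mathcal D_0$. Test the finitely many tuples of total rank at most $r+1$ whose indices are all below $H$. Let $\delta_{r+1}$ be the minimum of $\delta_r/2$ and the bounds obtained.

An untested tuple of total rank at most $r+1$ has an index at least $H$. By Lemma 2(1) it is within $\delta_r/2$ of $Y_r$, so its distance from $S$ is at least $\delta_r/2$. Hence (2) is maintained. If the last round finds no point, then (2) and $S\subseteq Y_{km}$ imply that $S=\emptyset$.

Finally, suppose that $\mathbf t\in S$ has been found and that $\varepsilon$ is given. Form the conjunction of all $\langle\varphi_l>t_l-\varepsilon\rangle$ and $\langle\varphi_l<t_l+\varepsilon\rangle$, omitting those whose threshold lies outside $[0,1]$. Some assignment has its value vector within $\varepsilon/2$ of $\mathbf t$. By Lemma 3(b), the conjunction is therefore satisfiable under $C_N$ for large $N$.

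Each $C_N$ is MSO-definable, so we can search for such an $N$ and compute a regular satisfying assignment. Its strategies have finite memory. By Lemma 3(a), its value vector is within $\varepsilon$ of $\mathbf t$. ∎

### 5.4 Consequences for Equilibria

**Corollary 1.** *For effective $\mathcal D$, it is decidable whether a game has a limit equilibrium. If it has one, a finite-memory ε-equilibrium can be computed for every rational $\varepsilon>0$.*

*Proof.* Apply Theorem 2 to the formulas defining $u_a$ and $b_a$, with the constraint $\bigwedge_a b_a\le u_a$. By compactness, $K$ meets this constraint exactly when some sequence of profiles has regrets tending to $0$. A profile whose value vector is within $\varepsilon/2$ of a point of the intersection has regret at most $\varepsilon$. ∎

Further formulas and inequalities may be added to the constraint. For instance, one can require that the limit value of a specification, or of the sum of the payoffs, be at least a given rational number.

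**Corollary 2.** *For effective $\mathcal D$, the existence of an exact Nash equilibrium is decidable for games whose goals contain no undiscounted $\mathbf U$.*

*Proof.* By induction on such a goal, for every $\delta>0$ there is an $L$ such that plays sharing their first $L$ positions have values within $\delta$ of each other. For $\mathbf U_d$, it suffices to discard the indices $i$ with $d(i)\le\delta$ and apply the induction hypothesis to the finitely many others.

Hence $u_a$ and $b_a$ differ by at most $\delta$ on two profiles that agree on all histories of length at most $L$. The regret is thus continuous on the space of profiles, which is compact in the product topology. It attains its infimum, so a limit equilibrium exists if and only if an exact one does. ∎

**Corollary 3.** *Let $\mathcal D$ be effective and contain a strictly decreasing function. There are no sentence $\Phi$ of $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$ and interval $I$ with rational endpoints such that a two-agent CGS with the goals of Theorem 1 has a Nash equilibrium exactly when the value of $\Phi$ lies in $I$. This remains true if $\Phi$ and $I$ may be computed from the CGS.*

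*Proof.* For a sentence, $K$ is a single point, which Theorem 2 computes when $Z=\mathbb R$. Checking whether this point lies in $I$ would decide the problem of Theorem 1. ∎

**Remark 2.** Theorem 2 fails if one strict inequality is allowed. In the game of Theorem 1, consider the constraint $u_P\ge1\wedge b_J\le u_J\wedge u_J>0$. If $M$ halts, then $K$ meets it. Conversely, take profiles whose value vectors converge to a point satisfying it. Eventually their outcomes reach $\mathit{acc}$, and their largest delays $\nu$ are bounded because $u_J=d(\nu)$ has a positive limit. The differences $d(\mu)-d(\nu)$ then range over a finite set and tend to $0$. Some written word is therefore uniform, and $M$ halts.

## 6 The Complexity of Limit Equilibria

TOWER is the class of problems solvable in time $\exp_{p(n)}(1)$ for some elementary function $p$. Completeness is understood under elementary many-one reductions, and a TOWER-complete problem has no elementary algorithm [Schmitz, 2016].

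**Theorem 3.** *Deciding whether a game has a limit equilibrium is in TOWER when each discounting function is $1/(i+1)$ or $\lambda^i$, with $\lambda$ rational and given in binary. With the number of agents part of the input, the problem is TOWER-hard already for $\mathcal D=\{2^{-i},4^{-i}\}$.*

### 6.1 Upper Bound

Let $n$ be the size of the input, and consider the test of a vector of bit length $z$. For the stated functions, each use of clause 4 produces a horizon $H$ and new thresholds whose sizes exceed $n$ and the current sizes by at most a constant number of exponentials. The formula $\Theta$ thus has length $\exp_{O(n)}(n+z)$.

Each operator of the original formulas contributes a constant number of quantifier alternations, whatever the threshold. In particular, $\mathbf X^i$ needs only one block of first-order quantifiers. So $\Theta$ has $O(n)$ alternations. Deciding it, computing the density $N$, and computing the margin of Lemma 3(a) all take time $\exp_{O(n)}(n+z)$.

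In round $r+1$, the number of tested vectors and their bit lengths are elementary in $n$ and the bit length of $\delta_r$. Each round therefore adds $O(n)$ exponentials. There are $km+1=O(n^2)$ rounds, so the total time is $\exp_{O(n^3)}(n)$.

### 6.2 Lower Bound

Put $n_1=1$ and $n_{i+1}=n_i2^{n_i}$, so that $n_{k+1}\ge\exp_k(1)$. Minsky's simulation of Turing machines costs a fixed number of exponentials. Hence an instance of any problem in TOWER can be converted, in elementary time, into a number $k\ge1$ and a two-counter machine $M$ such that:

- on positive instances, $M$ halts with all counter values below $N=n_{k+1}$;
- on negative instances, $M$ does not halt.

In the game of Theorem 1, a non-uniform word with very long delays gives Judge almost no incentive to reject. We now rule out such words. Prover must first write $k$ binary counters, each of which bounds the width of the next, and the last of which bounds the delays. We write $\mathbf F_1$ and $\mathbf F_2$ for the eventualities discounted by $2^{-i}$ and $4^{-i}$.

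**Words.** A *line* is a nonempty sequence of bits, least significant first. Its first letter is marked $\#$. Each letter records its own bit in a proposition $\mathit{bit}$. It records in a proposition $\mathit{next}$ the bit found at the same offset after adding one to the line. A finite automaton can check this annotation by keeping a carry.

A *block* is a sequence of at least two lines, of which the last, and no other, consists only of ones. It has *width* $n$ if all its lines have length $n$. Such a block is *correct* if, in every line but the first, $\mathit{bit}$ agrees at each offset with $\mathit{next}$ in the preceding line. A correct block of width $n$ has length at most $n2^n$, with equality if it starts from zero.

Let $L$ be the regular language of words $w_1\cdots w_kw_{k+1}$ in which $w_1,\dots,w_k$ are blocks, $w_1$ has width $1$, and $w_{k+1}\in L_M$. Letters also record which block they belong to and whether they lie in its first line. The first two lines of block $w_i$ begin with the propositions $\mathit{first}_i$ and $\mathit{second}_i$.

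**Prover and Spoiler.** Initially Prover chooses between writing a word of $L$ and playing matching pennies against Spoiler. In the latter case both choose a bit simultaneously. The play enters a sink $\mathit{win}$ if the bits agree, and a sink $\mathit{lose}$ otherwise. Prover's goal is $\mathbf F(\mathit{acc}\vee\mathit{win})$, and Spoiler's is $\mathbf F\,\mathit{lose}$.

**Judges.** Once the word is complete, judges $J_1,\dots,J_k$ move in turn. Each either passes or moves to a sink $\mathit{rej}$. If all pass, the play enters a sink $\mathit{acc}$. Judge $J_i$ has the goal (1) with $\mathbf F_1$ in place of $\mathbf F_d$, over his own request and grant propositions. These are placed so that his delays are:

- for $i<k$, the length of $w_i$ and the lengths of all lines of $w_{i+1}$;
- for $i=k$, the length of $w_k$ and all delays of $w_{k+1}$.

To measure a factor, put a request on its first letter and a grant on the letter after its last. One pair is used for $w_i$, one for the even lines of $w_{i+1}$, and one for its odd lines. This labeling keeps $L$ regular.

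**Audits.** For each $i\le k$ there are two more agents, an auditor $A_i$ and a timer $T_i$. At each letter of $w_i$ outside its first line, either of them may *challenge*. If at least one does, the play enters a component with two positions: a waiting position labeled $\{\mathit{ch}_i\}$ and a sink labeled $\{\mathit{ch}_i,\mathit{end}\}$. A separate component of Prover's action selects which of the two is entered. At the waiting position, Prover alone chooses whether to stay or to enter the sink. The positions do not record who challenged.

The following Boolean formulas describe a challenged play:
$$
\begin{aligned}
\mathit{here}&=\neg\mathit{ch}_i\wedge\mathbf X\,\mathit{ch}_i, &
\mathit{cur}&=\#\wedge\mathbf X\mathbf G\neg\#,\\
\mathit{prev}&=\#\wedge\mathbf X(\neg\#\ \mathbf U\ \mathit{cur}), &
\mathit{bad}&=\mathbf X\mathbf F\,\mathit{cur}\wedge\big(\mathit{next}\leftrightarrow\neg\mathbf F(\mathit{here}\wedge\mathit{bit})\big).
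\end{aligned}
$$
The formula $\mathit{here}$ identifies the challenged letter, $\mathit{cur}$ the start of its line, and $\mathit{prev}$ the start of the preceding line. The formula $\mathit{bad}$ holds at those letters before the challenged line whose $\mathit{next}$ differs from the challenged bit. Define
$$\mathit{mis}=\mathbf F\Big(\mathit{prev}\wedge\mathbf F_1\Big(\mathit{bad}\wedge\mathbf F_2(\mathit{cur}\wedge\mathbf F_1\mathit{here})\wedge\mathbf F\big(\mathit{cur}\wedge\mathbf F_1(\mathit{here}\wedge\mathbf F_2\,\mathit{end})\big)\Big)\Big).$$
The goals of the auditor and the timer are
$$\psi_{A_i}=(\mathbf F\mathit{ch}_i\wedge\mathit{mis})\vee\Big(\neg\mathbf F\mathit{ch}_i\wedge\mathbf F\big(\mathit{first}_i\wedge\mathbf F_2(\mathit{second}_i\wedge\mathbf F_1\neg\mathit{second}_i)\big)\Big),$$
$$\psi_{T_i}=\big(\mathbf F\mathit{ch}_i\wedge\mathbf F(\mathit{cur}\wedge\neg\mathbf F_1\mathit{end})\big)\vee\big(\neg\mathbf F\mathit{ch}_i\wedge\mathbf F(\mathit{first}_i\wedge\neg\mathbf F_1\mathit{second}_i)\big).$$
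This completes the game, which can be constructed in elementary time.

**Lemma 5.** *Consider a play that reaches $\mathit{acc}$ and in which $w_i$ has width $n$. On this play $A_i$ obtains $2^{-2n-1}$ and $T_i$ obtains $1-2^{-n}$.*

*Suppose instead that a letter of $w_i$ at offset $y$ of its line is challenged, and that the sink is reached $n'$ steps after the start of that line ($n'=\infty$ if it is never reached). Then $T_i$ obtains $1-2^{-n'}$, and $A_i$ obtains*
$$\max_x\ \min\big(2^{-2n+(x-y)},\ 2^{-2n'-(x-y)}\big).\tag{3}$$
*Here $x$ ranges over the offsets in the preceding line at which $\mathit{bad}$ holds, and an empty maximum is $0$.*

*Proof.* All values except (3) are read directly from the goals. In $\mathit{mis}$, moving from $\mathit{prev}$ to offset $x$ contributes the factor $2^{-x}$. At that offset, the two conjuncts following $\mathit{bad}$ have values $4^{-(n-x)}2^{-y}$ and $2^{-y}4^{-(n'-y)}$. Multiplying each by $2^{-x}$ gives (3). ∎

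When $n'=n$, the minimum in (3) equals $2^{-2n-|x-y|}$. A challenge then benefits the auditor exactly when the mismatch is at the same offset in the two lines.

**Positive instances have an exact equilibrium.** Let Prover write, for each $i\le k$, the correct block of width $n_i$ that starts from zero. It has length $n_{i+1}$. She then writes a word of $L_M$ whose delays all equal $N$, which exists by Lemma 1. After a challenge in $w_i$, she chooses $n'=n_i$. Nobody challenges, and all judges pass.

Prover obtains $1$, and Spoiler cannot affect the play. All delays of $J_i$ equal $n_{i+1}$, so he is indifferent. A challenge leaves the payoff of $T_i$ unchanged. Since the blocks are correct, every $x$ in (3) differs from $y$, so a challenge gives $A_i$ at most $2^{-2n_i-1}$, his current payoff. The profile is a Nash equilibrium, and hence the game has a limit equilibrium.

**Negative instances have no limit equilibrium.** Suppose that there is an ε-equilibrium with $\varepsilon<2^{-2N-1}$. We show that $M$ halts.

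Prover can obtain $1$ by choosing matching pennies and copying the bit prescribed by Spoiler's strategy. Her goal is Boolean, so her payoff is $1$. The outcome cannot reach $\mathit{win}$, since Spoiler would then gain $1$ by changing his bit. It therefore reaches $\mathit{acc}$, after a word $w_1\cdots w_{k+1}\in L$ and without any challenge.

We prove by induction that each block $w_i$ has some width $n\le n_i$. For $i=1$ this holds by the definition of $L$. Assume it for $i$.

First, $w_i$ is correct. Otherwise some bit, at offset $y$ of its line, disagrees with $\mathit{next}$ at offset $y$ of the preceding line. A challenge of this bit by $A_i$ and a challenge by $T_i$ produce the same play, because strategies observe only positions and Prover alone controls the continuation. In particular, they produce the same $n'$. By Lemma 5:

- if $n'>n$, then $T_i$ gains at least $2^{-n-1}>\varepsilon$ by challenging;
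- if $n'\le n$, then taking $x=y$ in (3) gives $A_i$ at least $2^{-2n}$, a gain of at least $2^{-2n-1}>\varepsilon$.

Both cases are impossible. Thus $w_i$ is correct, and $|w_i|\le n2^n\le n_{i+1}\le N$.

Second, all delays of $J_i$ are equal. One of them is $|w_i|$, so the smallest, $\mu$, is at most $N$. If they were not all equal, rejecting would give him a gain of at least $2^{-\mu}-2^{-\mu-1}\ge2^{-N-1}>\varepsilon$.

For $i<k$, it follows that $w_{i+1}$ has width $|w_i|\le n_{i+1}$, which completes the induction. For $i=k$, it follows that $w_{k+1}$ is uniform, so $M$ halts by Lemma 1. This proves Theorem 3. ∎

## 7 Conclusion and Discussion

With Boolean goals, exact and limit equilibria coincide, and both are instances of model checking for Strategy Logic. Discounting separates these problems. Exact existence becomes undecidable and, for effective discounting functions, cannot be expressed in the discounted logic. Existence in the limit remains decidable for all effective functions, because excluding an accumulation point of the value vectors also excludes a computable neighborhood of it. The non-elementary cost of iterating this argument is unavoidable in general.

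Several complexity questions remain. Our lower bound uses two discount factors, an unbounded number of agents, and deviations whose author is not observed. We do not know the exact complexity when any one of these features is removed. The lower bound also uses undiscounted operators, so it does not apply to the fragment of Corollary 2.

## References

- S. Almagor, U. Boker, O. Kupferman. Discounting in LTL. *TACAS*, 2014. arXiv:1406.4249.
- S. Almagor, O. Kupferman, G. Perelli. Synthesis of controllable Nash equilibria in quantitative objective games. *IJCAI*, 2018.
- R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.
- P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Log. Methods Comput. Sci.* 11(2), 2015.
- P. Bouyer, O. Kupferman, N. Markey, B. Maubert, A. Murano, G. Perelli. Reasoning about quality and fuzziness of strategic behaviours. *IJCAI*, 2019.
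- L. Brice, T. A. Henzinger, K. S. Thejaswini. Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219, 2026.
- L. Brice, J.-F. Raskin, M. van den Bogaard. Rational verification for Nash and subgame-perfect equilibria in graph games. *MFCS*, 2023.
- N. Fijalkow, B. Maubert, A. Murano, S. Rubin. Quantifying bounds in Strategy Logic. *CSL*, 2018.
- J. Gutierrez, P. Harrenstein, M. Wooldridge. Iterated Boolean games. *Inf. Comput.* 242, 2015.
- M. Klimoš, K. G. Larsen, F. Štefaňák, J. Thaarup. Nash equilibria in concurrent priced games. *LATA*, 2012.
- O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- M. Mittelmann, A. Murano, L. Perrussel. Discounting in Strategy Logic. *IJCAI*, 2023. Extended version: arXiv:2305.15256.
- F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Trans. Comput. Log.* 15(4), 2014.
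- S. Nakagawa, I. Hasuo. Near-optimal scheduling for LTL with future discounting. *TGC*, 2015. arXiv:1410.4950.
- M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.
- M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. American Mathematical Society, 1972.
- S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
- L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
- W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3. Springer, 1997.
- M. Ummels, D. Wojtczak. The complexity of Nash equilibria in limit-average games. *CONCUR*, 2011.
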